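\documentclass[12pt,a4paper]{article}
\usepackage[a4paper,portrait]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\dR}{\mathbb{R}}
\newcommand{\dC}{\mathbb{C}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\be}{\beta}
\newcommand{\te}{\theta}
\newcommand{\vphi}{\varphi}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Minimax estimation of the density of random shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

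\begin{document}
\maketitle

{\small
\begin{abstract}
Suppose that $J$ unknown symmetric curves, each translated by an unobserved random shift, are recorded with Gaussian noise at $n$ equispaced points. We determine, up to constants and for all $n$ and $J$, the minimax pointwise risk for estimating the density of the shifts over a H\"older class of any order $\be>0$. This settles a question of Castillo and Loubes (2009): their rate for large $J$ is not optimal. The rate of direct observations holds exactly when $J=O(n^{\min(\be+1/2,\,8+4/\be)})$. Beyond this range the risk is governed by the noise and by aliasing on the grid. The optimal estimator is explicit and does not estimate the individual shifts.
\end{abstract}
\noindent\textbf{Keywords}: Semiparametric statistics, Random shifts, Density estimation, Minimax rates, Aliasing.\\
\textbf{Subject Class. MSC-2020}: 62G07, 62G20, 62C20.
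}

\section{Introduction}

The purpose of this paper is to find how accurately one can estimate the density $\vphi$ of i.i.d.\ shifts $\te_1,\dots,\te_J$ which are seen only through the data
\begin{equation}\label{model}
Y_{ij}=f^{[j]}(t_i-\te_j)+\varepsilon_{ij},\qquad t_i=i/n,\quad i=1,\dots,n,\quad j=1,\dots,J .
\end{equation}
The $\varepsilon_{ij}$ are standard normal, independent of one another and of the shifts. Any other known noise level reduces to this one by scaling. The shapes $f^{[j]}$ are unknown, symmetric and periodic, and may change from one individual to the next.

This problem was studied by Castillo and Loubes \cite{CL}. They estimate each shift by the method of \cite{DGT} and insert the results in a kernel estimator. For densities of H\"older regularity $\be>1$, they bound the pointwise quadratic risk by a multiple of
\begin{equation}\label{old}
J^{-\frac{2\be}{2\be+1}}+(n/\log n)^{-\frac{2\be}{\be+2}} .
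\end{equation}
The first term is the rate for directly observed shifts. It dominates when $J\leq(n/\log n)^{(2\be+1)/(\be+2)}$, a threshold below $n^2$. They leave open the optimality of the second term.

We show that this term is not optimal, and we find the true rate. Put
\begin{equation}\label{mstar}
\Lambda(m)=m\log(1+m/n),\qquad \ell=\log\big(e+Jn^{-\be-1/2}\big),\qquad \gamma=\max\{\be,\min(2\be,1)\},
\end{equation}
and let $m_*>0$ solve $\Lambda(m_*)=\ell$. Thus $m_*\asymp\sqrt{n\ell}$ if $\ell=O(n)$, and $m_*\asymp\ell/\log(1+\ell/n)$ if $\ell\geq n$. Theorem \ref{main} states that, for all $\be>0$, $n\geq3$ and $J\geq1$, the minimax risk is of exact order
\begin{equation}\label{rate}
\Psi(n,J)=J^{-\frac{2\be}{2\be+1}}+m_*^{-2\be}+n^{-2\gamma}+n^{-3}(n+m_*)^{-5}.
\end{equation}
For $\be=2$, for instance, the direct rate persists up to $J=n^{5/2}$ instead of $(n/\log n)^{5/4}$. For $J=n^3$ the risk is then of order $(n\log n)^{-2}$, where \eqref{old} gives $(\log n)/n$.

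To our knowledge, \eqref{old} has remained the best bound in this model. For a common shape, consistency of another plug-in estimator is proved in \cite{TIR}, and logarithmic upper and lower bounds at a fixed noise level are given in \cite{BoG}. Rates for the shape itself can be found in \cite{BiG,BGe}. The first two terms of \eqref{rate} have counterparts in mixture models without nuisance functions. See \cite{Fan,Del,DM} for deconvolution with a small error of known law, and \cite{VKVK,LK} for binomial mixtures. Bias corrections for plug-in estimators in panel data are studied in \cite{JW,OY}. The last two terms of \eqref{rate} have another origin: on a regular grid, an unknown shape can imitate a small and rapidly oscillating distortion of the shift.

Our estimator uses only the first empirical Fourier coefficient of each curve, a statistic already exploited in \cite{BoG}. We approximate functions of its phase by polynomials and estimate those without bias. This principle comes from functional estimation \cite{LNS,CaiLow}, and the representation of the unbiased estimator by imaginary noise is as in \cite{Ste}. The lower bounds use Le Cam's method and moment matching, which we carry out with the trigonometric B-splines of \cite{Sch,UB}. The main additional work is the exact analysis of aliasing, in both bounds.

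Section \ref{ssemi} deals with a single curve. Section \ref{snp} contains the density estimator, the main theorem and the proof of the upper bound. The lower bounds are established in Section \ref{slow}. The proofs of the lemmas are postponed to Section \ref{sapp}.

\section{Semiparametric estimation of functions of the shifts}\label{ssemi}

We write $\ee(t)=\exp(2\pi\ii t)$. For a 1-periodic function $u$, we denote by $\|u\|_p$ its norm in $L^p[0,1]$, and we set $\|u\|=\|u\|_2$ and $\cF u(k)=\int_0^1u(t)\ee(-kt)dt$. A function supported in $(-1/2,1/2)$ is identified, when convenient, with its 1-periodic extension. With $b=\lceil\be\rceil$, the H\"older seminorm is
$$[h]_\be=\sup_{x\neq y}|h^{(b-1)}(x)-h^{(b-1)}(y)|\,/\,|x-y|^{\be-b+1}.$$
Comparing $|x-y|$ with $1/m$, one sees that
\begin{equation}\label{interp}
\|h^{(j)}\|_\infty\leq Bm^j\ \text{ for } 0\leq j\leq b\quad\Longrightarrow\quad[h]_\be\leq2Bm^\be .
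\end{equation}

\subsection{Aliasing in the discrete time model}

\noindent\textbf{Assumptions.} We work with the classes of \cite{CL}. Let $\Theta=[-\tau_0,\tau_0]$, with $0<\tau_0<1/4$, and let $\rho>0$.
\begin{itemize}
\item[(A1)] $\vphi$ belongs to the set $H_M(\be,L)$ of probability densities on $\dR$, supported in $\Theta$, with $[\vphi]_\be\leq L$ and $\vphi\leq M$.
\item[(A2)] Each $f^{[j]}$ belongs to the set $F$ of functions $f(t)=\sqrt2\sum_{k\geq1}f_k\cos(2\pi kt)$ of class $\cC^2$ with $f_1^2\geq\rho$ and $\|f''\|^2\leq C_0$.
\end{itemize}
For the lower bounds the classes must not be degenerate, so we also ask that
\begin{itemize}
\item[(A3)] $(2\pi)^4\rho<C_0$, and $H_{M'}(\be,L')\neq\emptyset$ for some $L'<L$ and $M'<M$.
\end{itemize}
With non-strict inequalities, (A3) would just say that both classes are nonempty. Throughout, $n\geq3$. The letters $c,C$ denote positive constants depending only on $\be,L,M,\tau_0,\rho,C_0$.

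\medskip
\noindent\textbf{The first Fourier coefficient.} The effect of the grid is described by the following maps.

\begin{defi}
A \emph{$\kappa$-warp} is a map $S=\id+\delta$ of $\dR$, where $\delta$ is odd, $1/n$-periodic, of class $\cC^2$, and $\|\delta''\|\leq\kappa$.
\end{defi}

For $y_0\in(2n)^{-1}\dZ$ the function $\delta(y_0+\cdot)$ is odd, so $S$ fixes $y_0$. Both $\delta$ and $\delta'$ vanish in each period, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{warp}
\|\delta'\|_\infty\leq\kappa/n,\qquad\|\delta\|_\infty\leq\kappa/n^2,\qquad|\delta'(x)-\delta'(y)|\leq2\kappa\,n^{-1/2}|x-y|^{1/2}.
\end{equation}
If $\kappa\leq n/2$, then $1/2\leq S'\leq3/2$ and $S^{-1}$ is a $6\kappa$-warp, because $\|(S^{-1})''\|^2=\int_0^1(S'')^2/(S')^5$.

Until the end of this section we consider one curve and omit $j$. Identify $\dC$ with $\dR^2$ and set
$$Z=\frac{\sqrt2}{n}\sum_{i=1}^nY_i\,\ee(t_i)=W(\te)+\frac{\xi}{\sqrt n},\qquad W(\te)=\frac{\sqrt2}{n}\sum_{i=1}^nf(t_i-\te)\ee(t_i).$$
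Here $\xi$ is a standard Gaussian vector of $\dR^2$, independent of $\te$.

\begin{lem}[Aliasing]\label{alias}
There is a constant $n_0$ such that, for $n\geq n_0$ and $f\in F$,
$$|W(\te)-f_1\ee(\te)|\leq\min(Cn^{-2},|f_1|/2),\qquad\big(W(\te)/|W(\te)|\big)^2=\ee(2T(\te)).$$
The map $T$ depends on $f$, satisfies $1/2\leq T'\leq3/2$, and both $T$ and $T^{-1}$ are $C$-warps.
\end{lem}

The square removes the unknown sign of $f_1$. We call $T(\te)$ the apparent shift.

\subsection{Trigonometric polynomials of the apparent shift}

\noindent\textbf{Construction.} Let $t_0=\rho/(4C_0)$ and fix an integer $D$ with $(1+t_0/2)^D\geq2e$. Given an integer $m\geq1$, define polynomials on $\dR^2=\dC$ by $Q_0=1$ and
$$Q_k(w)=\Big(\frac{w^2}{C_0}\Big)^k\ \sum_{i=0}^{Dm}\binom{k+i-1}{i}\Big(1-\frac{|w|^2}{C_0}\Big)^i,\qquad Q_{-k}=\overline{Q_k},\qquad1\leq k\leq m .$$
They approximate $(w/|w|)^{2k}$ on an annulus, whatever the modulus of $w$. Let $\Delta$ be the Laplacian of $\dR^2$ and put $\widetilde Q_k=\exp(-\Delta/(2n))Q_k$, which is a finite sum. For a real trigonometric polynomial $\psi$ of degree at most $2m$, define the real polynomial
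$$U_\psi=2\sum_{|k|\leq m}\cF\psi(2k)\,\widetilde Q_k .$$

\begin{lem}[Bias and variance]\label{poly}
Assume (A1), (A2) and $n\geq n_0$. There is $C_*\geq1$, depending only on $\rho$ and $C_0$, such that
\begin{align*}
\big|\bE(U_\psi(Z)\,|\,\te)-\psi(T(\te))-\psi(T(\te)+1/2)\big|&\leq4m\,e^{-m}\|\psi\|_1,\\
\bE\big(U_\psi(Z)^2\big)&\leq Cm\,e^{C_*\Lambda(m)}\|\psi\|_1^2 .
\end{align*}
\end{lem}

Since $\Lambda(\sqrt n)\leq1$, frequencies up to $\sqrt n$ cost only a constant factor in variance.

\section{Nonparametric estimation of the density $\vphi$}\label{snp}

\subsection{A kernel adapted to the grid}

Fix an even $\cC^\infty$ function $\chi$, supported in $(-1,1)$ and equal to $1$ near $0$. Its Fourier transform $K(t)=\int\chi(u)\ee(ut)du$ is an even Schwartz function of integral $1$, whose moments of positive order vanish. For an integer $q\geq1$, let $K_q(y)=\sum_k\chi(k/q)\ee(ky)$. In particular $K_1=1$. By Poisson summation and Taylor's formula, for 1-periodic $h$ and $j\leq2$,
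\begin{equation}\label{kernel}
\begin{gathered}
K_q*h(x)=\int_\dR h(x+t/q)K(t)dt,\\
\|K_q^{(j)}\|_1\leq Cq^j,\qquad\|K_q*h-h\|_\infty\leq C[h]_\be\,q^{-\be}.
\end{gathered}
\end{equation}
We shall also use that, if $h_1$ is a trigonometric polynomial of degree less than $n$ and $h_2$ is $1/n$-periodic, then
\begin{equation}\label{aver}
\int_0^1h_1h_2=\int_0^1h_1\int_0^1h_2 .
\end{equation}

Let $q,N\geq1$ be integers, with $N=1$ or $q\leq n/2$. For real $x$, define $\psi_x$ by
\begin{equation}\label{psi}
\psi_x'(y)=K_q'(y-x)\,K_N(2ny),\qquad\int_0^1\psi_x=1 .
\end{equation}
If $N=1$, this is the ordinary kernel $K_q(\cdot-x)$. In general $\psi_x'$ has mean zero by \eqref{aver}, so $\psi_x$ is a trigonometric polynomial of degree less than $q+2n(N-1)$. For large $N$ it is close to a step function whose jumps are at the points fixed by all warps.

\begin{lem}[Bias due to aliasing]\label{bias}
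Assume (A1) and $n\geq n_0$, and let $T$ be as in Lemma \ref{alias}. For all real $x$ we have $\|\psi_x\|_1\leq C$ and, with $\vphi$ extended periodically,
$$\Big|\int_0^1\psi_x(T(\te))\vphi(\te)d\te-\vphi(x)\Big|\leq
\begin{cases}C(q^{-\be}+n^{-\gamma})&\text{if }\be\leq1,\ N=1,\\ C(q^{-\be}+n^{-4}N^{-5/2})&\text{if }\be>1,\ q\leq n/2.\end{cases}$$
\end{lem}

We now choose
$$m=\max\Big\{1,\Big\lfloor\min\Big(J^{\frac1{2\be+1}},\frac{m_*}{2C_*}\Big)\Big\rfloor\Big\}.$$
If $\be\leq1$ we take $q=m$ and $N=1$. If $\be>1$ we take $q=\min(m,\lfloor n/2\rfloor)$ and $N=\lceil m/(2n)\rceil$. In both cases $\psi_x$ has degree at most $2m$. With $Z_j$ the statistic $Z$ of the $j$th curve, our estimator is
\begin{equation}\label{est}
\hat\vphi(x)=\frac1J\sum_{j=1}^JU_{\psi_x}(Z_j).
\end{equation}

\subsection{The minimax rate}

The minimax risk in model \eqref{model} is
$$R(n,J)=\inf_{\tilde\vphi}\ \sup_{x\in\Theta}\ \sup_{\vphi\in H_M(\be,L)}\ \sup_{f^{[1]},\dots,f^{[J]}\in F}\bE\big([\tilde\vphi(x)-\vphi(x)]^2\big),$$
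where the infimum runs over all estimators based on the $Y_{ij}$.

\begin{thm}[Minimax rate for the density of the shifts]\label{main}
Let $\be>0$ and assume (A3). For all $n\geq3$ and $J\geq1$,
$$c\,\Psi(n,J)\leq R(n,J)\leq C\,\Psi(n,J),$$
where $\Psi$ is given by \eqref{mstar} and \eqref{rate}. The upper bound does not require (A3), and is attained by the estimator \eqref{est} for $n\geq n_0$.
\end{thm}

The four terms of $\Psi$ can be read as follows. The first is the sampling error. The second arises because the noise hides the frequencies of $\vphi$ above $m_*$. The third measures the failure of identifiability on a grid. The fourth matters only for $\be>4$. At low frequencies, a warp acts on $\vphi$ as a convolution with an unknown centered law of variance up to $n^{-4}$. This costs $n^{-8}$ in risk, and the cost starts to decrease only when $m_*$ exceeds $n$, that is, when $J$ is exponentially large.

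As $m_*\geq\sqrt n$, the theorem gives $R(n,J)\leq C(J^{-2\be/(2\be+1)}+n^{-\min(\be,8)})$. Since $2\be/(\be+2)<\min(\be,2)$, the second term of \eqref{old} is too large by a power of $n$, for every $\be>1$.

\begin{proof}
The lower bound is proved in Section \ref{slow}. For $n<n_0$, the zero estimator has risk at most $M^2\leq Cn^{-2\gamma}$, so let $n\geq n_0$. The function $\Lambda$ is increasing, $1/2\leq\Lambda(\sqrt n)\leq1$, and
\begin{equation}\label{lam}
A\Lambda(t)\leq\Lambda(At)\leq A^2\Lambda(t)\quad(A\geq1).\qquad\text{Hence}\quad\sqrt n\leq m_*\leq2\ell\sqrt n .
\end{equation}

By independence and Lemmas \ref{poly} and \ref{bias}, the variance of $\hat\vphi(x)$ is at most $Cme^{C_*\Lambda(m)}/J$. We distinguish two cases.
\begin{itemize}
\item If $J\leq n^{\be+1/2}$, then $m\leq J^{1/(2\be+1)}\leq\sqrt n$ and $\Lambda(m)\leq1$. The variance is at most $CJ^{-2\be/(2\be+1)}$. Moreover $m_*\leq4\sqrt n$.
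\item If $J>n^{\be+1/2}$, then $n^{\be+1/2}e^\ell\leq4J$, and \eqref{lam} yields
\begin{equation}\label{key}
m_*^{2\be+1}e^{\ell/2}\leq(2\ell)^{2\be+1}n^{\be+1/2}e^{\ell/2}\leq CJ .
\end{equation}
Hence $cm_*\leq m\leq m_*$. Since $\Lambda(m)\leq1+\ell/(2C_*)$, the variance is at most $Cm_*e^{\ell/2}/J\leq Cm_*^{-2\be}$.
\end{itemize}
In both cases the variance is at most $C\Psi(n,J)$, and $n+m\geq c(n+m_*)$.

For the bias, \eqref{psi} shows that $\psi_x(y+1/2)=\psi_{x-1/2}(y)$. The periodic extension of $\vphi$ vanishes at $x-1/2$ when $x\in\Theta$, because $\tau_0<1/4$. Apply Lemma \ref{poly} to each curve, and then Lemma \ref{bias} at $x$ and at $x-1/2$. Using $me^{-m}\leq Cm^{-\be}$ and, when $\be>1$, $nN\geq(n+m)/3$, we get
$$|\bE\hat\vphi(x)-\vphi(x)|\leq C\big(m^{-\be}+n^{-\gamma}+n^{-3/2}(n+m)^{-5/2}\big).$$
Finally $m^{-2\be}\leq C(J^{-2\be/(2\be+1)}+m_*^{-2\be})$, so the squared bias is at most $C\Psi(n,J)$.
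\end{proof}

\begin{cor}[Main regimes]
Assume (A3).
\begin{itemize}
\item[(i)] Along any sequence $(n,J)$, one has $R(n,J)\asymp J^{-2\be/(2\be+1)}$ if and only if $J=O(n^{\min(\be+1/2,\,8+4/\be)})$.
\item[(ii)] For fixed $a>\be+1/2$ and $n^a\leq J\leq e^n$, one has $R(n,J)\asymp(n\log J)^{-\be}+n^{-8}$.
\item[(iii)] $\inf_JR(n,J)\asymp n^{-2\gamma}$.
\end{itemize}
\end{cor}

\begin{proof}
If $Jn^{-\be-1/2}$ is unbounded, then \eqref{key} shows that $m_*^{-2\be}J^{2\be/(2\be+1)}$ is unbounded. Otherwise $m_*\asymp\sqrt n$ and $\Psi\asymp J^{-2\be/(2\be+1)}+n^{-8}$. This gives (i). In (ii) we have $\ell\asymp\log J$ and $m_*\asymp\sqrt{n\log J}\leq n$. For (iii), let $J\to\infty$.
\end{proof}

\begin{rem}
The bound \eqref{old} is proved in \cite{CL} for any shift estimators satisfying a deviation bound and a bias bound. In model \eqref{model} the latter is checked there under the extra condition that $\sum k^2|f_k|$ is bounded, which we do not need. On the other hand, our proof uses the Gaussian law of the noise directly, and the estimator \eqref{est} depends on $\be$, $\rho$ and $C_0$.
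\end{rem}

\section{Lower bounds}\label{slow}

We assume (A3) and show that $R(n,J)$ exceeds a multiple of each term of \eqref{rate}.

\subsection{Reduction to two hypotheses}

Under hypothesis $\nu\in\{0,1\}$, let the shifts have density $\vphi_\nu\in H_M(\be,L)$. Let the shapes be drawn from a law on a finite subset of $F$, independently of one another, of the shifts and of the noise. The curves are then i.i.d., with some density $\mathsf p_\nu$ on $\dR^n$. Put $\mathsf H^2=\int(\sqrt{\mathsf p_0}-\sqrt{\mathsf p_1})^2$. Le Cam's bound \cite[Chapter 2]{Tsy} reads
\begin{equation}\label{lecam}
J\,\mathsf H^2\leq1\quad\Longrightarrow\quad R(n,J)\geq\|\vphi_1-\vphi_0\|_\infty^2/32 .
\end{equation}
Indeed, the product densities then have Hellinger affinity at least $1/2$, so their minimum has integral at least $1/8$. Recall that $\mathsf H^2$ is bounded by $\int|\mathsf p_1-\mathsf p_0|$ and by $\int(\mathsf p_1-\mathsf p_0)^2/\mathsf p_0$.

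Fix $r>0$ with $\rho<r^2<C_0/(2\pi)^4$. Let $\cN_\te$ be the Gaussian density on $\dR^n$ with identity covariance and mean $(\sqrt2\,r\cos(2\pi(t_i-\te)))_{i\leq n}$, and let $\cN[u]=\int_0^1u(\te)\cN_\te\,d\te$. For an increasing warp $S$, write $S^*h=(h\circ S)S'$.

\begin{lem}[Warped cosines]\label{cosine}
There is a constant $\kappa_0\in(0,1]$ such that $f_S=\sqrt2\,r\cos(2\pi S^{-1})$ belongs to $F$ for every $\kappa_0$-warp $S$. A curve with shape $f_S$ and shift density $\vphi$ has density $\cN[S^*\vphi]$.
\end{lem}

\begin{lem}[Hidden frequencies]\label{hidden}
Let $p\geq1$ be an integer. If $u$ is 1-periodic and integrable, with $\cF u(k)=0$ for $|k|\leq p$, then $\int_{\dR^n}|\cN[u]|\leq C\|u\|_1e^{-c\Lambda(p)}$.
\end{lem}

\begin{lem}[Reference densities]\label{ref}
There are positive constants $\tau_1$, $c_0<1/4$, $L_1<L$, $M_1<M$ and an integer $m_0\geq1/c_0$ with the following property. For each integer $m\geq m_0$ there is a $\cC^\infty$ density $g_m\in H_{M_1}(\be,L_1)$, supported in $[-\tau_0+3\tau_1,\tau_0-3\tau_1]$, such that $g_m''\geq-Cg_m$ and
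\begin{equation}\label{SF}
\cF g_m(k+lm)=0\quad\text{for all integers }l\neq0\text{ and }|k|\leq2p,\qquad p=\lfloor c_0m\rfloor .
\end{equation}
Each derivative of $g_m$ is bounded uniformly in $m$, and $\|g_m''\|_\infty\geq\|g_m\|_\infty\geq2$.
\end{lem}

In this section $m$ is chosen anew in each argument, and $p$ is as in \eqref{SF}. Thus $\Lambda(p)\geq c\Lambda(m)$ by \eqref{lam}. We also use the Fej\'er polynomials $G_k(y)=\{\sin(\pi ky)/(k\sin\pi y)\}^2$. They have degree $k-1$, and satisfy $0\leq G_k\leq G_k(0)=1$ and $\|G_k\|_1=1/k$.

\subsection{Sampling and noise}\label{s42}

Let $m\geq m_0$ and $g=g_m$, and pick $x$ with $g(x)\geq2$. Take the shape $f_{\id}$ under both hypotheses, and
$$\vphi_0=g,\qquad\vphi_1=g\,(1+\eta m^{-\be}h),\qquad h(y)=G_p(y-x)\cos(2\pi m(y-x)).$$
The frequencies of $h$ are within $p$ of $\pm m$. By \eqref{SF}, $\cF(gh)(k)=0$ for $|k|\leq p$, and in particular $\int\vphi_1=1$. Bernstein's inequality for trigonometric polynomials and \eqref{interp} give $[gh]_\be\leq Cm^\be$. So $\vphi_1\in H_M(\be,L)$ for a small constant $\eta\leq1$, and $\vphi_1(x)-\vphi_0(x)\geq2\eta m^{-\be}$. Since $|\cN[gh]|\leq\cN[g]$ and $\|gh\|_1\leq M/p$, Lemma \ref{hidden} yields
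$$\mathsf H^2\leq m^{-2\be}\int|\cN[gh]|\leq Cm^{-2\be-1}e^{-c\Lambda(m)} .$$
Let $A$ be a large constant. For $m=\lceil AJ^{1/(2\be+1)}\rceil$ we get $J\mathsf H^2\leq1$. For $m=\lceil Am_*\rceil$, \eqref{lam} gives $J\mathsf H^2\leq CA^{-1}Jn^{-\be-1/2}e^{-cA\ell}\leq1$. By \eqref{lecam},
$$R(n,J)\geq c\big(J^{-\frac{2\be}{2\be+1}}+m_*^{-2\be}\big).$$

\subsection{Failure of identifiability}\label{s43}

Let $g=g_{m_0}$, and let $I$ be an interval on which $g\geq1$. Put $n'=An$, where the integer constant $A$ is at least $4/|I|$, and
$$S=\id+\delta,\qquad\delta(y)=\sigma\sin(2\pi n'y),\qquad\sigma=\eta\,n^{-1-\max(\be,1)} .$$
For a small constant $\eta$, $S$ is a $\kappa_0$-warp and $\sigma\leq\min(\tau_1,1/n')$. Given $\vphi_0$, set $\vphi_1=S^*\vphi_0$. By Lemma \ref{cosine}, the pairs $(\vphi_0,f_S)$ and $(\vphi_1,f_{\id})$ give the same law to the data, so $\mathsf H=0$.

If $\be\geq1/2$, take $\vphi_0=g$. Then $\vphi_1-g$ is the derivative of $\delta(y)\int_0^1g(y+t\delta(y))dt$, so $\|(\vphi_1-g)^{(j)}\|_\infty\leq C\sigma n^{j+1}$ for $j\leq b$. By \eqref{interp}, $\vphi_1\in H_M(\be,L)$ for small $\eta$. At a point $x\in I$ with $n'x\in\dZ$, we have $\vphi_1(x)-\vphi_0(x)=2\pi n'\sigma g(x)\geq\eta n^{-\gamma}$.

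If $\be<1/2$, choose $x$ with $\sin(2\pi n'x)=1$ and $[x-\sigma,x+\sigma]\subset I$. Let $u$ be smooth and supported in $(-1,1)$, with $u(0)=1$ and $\int u=0$. Take $\vphi_0=g+\eta'\sigma^\be u((\cdot-x)/\sigma)$. We fix $\eta'>0$, independently of $\eta$, so that $\vphi_0\in H_{M_2}(\be,L_2)$ for some constants $L_2<L$ and $M_2<M$. Now $\|S'-1\|_\infty+[S']_\be\leq C\eta$ and
$$[\vphi_1]_\be\leq\|S'\|_\infty^{1+\be}[\vphi_0]_\be+M[S']_\be ,$$
so $\vphi_1\in H_M(\be,L)$ for small $\eta$. As $S(x)=x+\sigma$ and $S'(x)=1$, we obtain for small $\eta$
$$\vphi_0(x)-\vphi_1(x)=\eta'\sigma^\be+g(x)-g(x+\sigma)\geq\eta'\sigma^\be/2=cn^{-\gamma}.$$
In both cases \eqref{lecam} gives $R(n,J)\geq cn^{-2\gamma}$.

\subsection{The second order effect of aliasing}\label{s44}

It remains to show that $R(n,J)\geq cn^{-3}(n+m_*)^{-5}$. For a large constant $A$, let
$$N=\lceil A(1+m_*/n)\rceil,\qquad m=2nN,\qquad\text{so that}\quad2A(n+m_*)\leq m\leq4A(n+m_*).$$
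We have $\log(eJ)\leq1+\ell+(\be+1/2)\log n\leq C\Lambda(n+m_*)$, and therefore $\Lambda(p)\geq cA\log(eJ)$. By Lemma \ref{hidden}, for large $A$ and any probability densities $h_0,h_1$,
\begin{equation}\label{match}
\cF h_0(k)=\cF h_1(k)\ \text{ for }|k|\leq p\quad\Longrightarrow\quad J\int|\cN[h_1]-\cN[h_0]|\leq1 .
\end{equation}
If $\be\leq4$ or $m>n^\be$, the desired bound follows from Section \ref{s43}. So we assume $\be>4$ and $m\leq n^\be$. Then $n$, $N$ and $m$ are all as large as we wish when $A$ is large.

Fix an integer $d$ with $2d\geq\be(\be+2)$. A weight $\lambda\in(0,1)$, depending only on $\be$, is specified in Step 3. After $d$ and $\lambda$ we choose a small $\eta\leq1$, and finally $A$. The constants $C$ below depend on neither $\eta$ nor $A$. We write $g=g_m$ and $\|h\|_{(k)}=\max_{0\leq j\leq k}m^{-j}\|h^{(j)}\|_\infty$.

\medskip
\noindent\emph{Step 1: two random warps.} Define
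$$s(y)=\eta n^{-2}\sin(2\pi ny),\qquad z(y)=2N^{-1/2}G_N(2ny),\qquad v=\eta^2n^{-4}N^{-5/2},$$
which satisfy
\begin{equation}\label{ident}
z(y)s(y)^2=v\,(1-\cos2\pi my).
\end{equation}
Let $\mu_{-1}=0$, $\mu_0=1$ and $\mu_j=\frac{\lambda}{d\,j!}\sum_{i=1}^di^j$ for $j\geq1$. The first $d$ power sums have a nonzero (Vandermonde) Jacobian at $(1,\dots,d)$. By the inverse function theorem there are smooth functions $\alpha_1,\dots,\alpha_d$, on a fixed compact neighbourhood of $0$, with $\alpha_i(0)=i$ and
\begin{equation}\label{mom}
\frac{\lambda}{d\,j!}\sum_{i=1}^d\alpha_i(t)^j=\mu_j+t\mu_{j-2},\qquad j=1,\dots,d .
\end{equation}
For large $A$ this neighbourhood contains the range of $z$. We set
$$S_{0,i}=\id+\alpha_i(z)\,s,\qquad S_{1,i}=\id+i\,s,\qquad i=1,\dots,d .$$
The displacements $S_{\nu,i}-\id$ are odd and $1/n$-periodic. Writing $\alpha_i(t)=i+t\tilde\alpha_i(t)$, we have $S_{0,i}-S_{1,i}=sz\,\tilde\alpha_i(z)$. From $(sz)^2\leq2vz$ we get $\|sz\|_\infty\leq4\eta/(nm)$ and $\|sz\|\leq8\eta/m^2$. Both $z$ and $sz$ are trigonometric polynomials of degree at most $m$. Bernstein's inequality in $L^\infty$ and $L^2$ thus gives $\|\tilde\alpha_i(z)\|_{(b+1)}\leq C$ and, for each displacement $\delta=S_{\nu,i}-\id$,
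\begin{equation}\label{disp}
\|\delta''\|\leq C\eta,\qquad\|\delta\|_{(b+1)}\leq Cn^{-2},\qquad\|\delta'\|_{(b)}\leq C/n\leq1/2 .
\end{equation}
Choose $\eta$ so that all the $S_{\nu,i}$ are $\kappa_0$-warps. Under hypothesis $\nu$, let the shape be $f_{\id}$ with probability $1-\lambda$, and $f_{S_{\nu,i}}$ with probability $\lambda/d$ for each $i$. By Lemma \ref{cosine},
$$\mathsf p_\nu=\cN[P_\nu\vphi_\nu],\qquad P_\nu=(1-\lambda)\mathrm{Id}+\frac\lambda d\sum_{i=1}^dS_{\nu,i}^* .$$

\noindent\emph{Step 2: matching up to a remainder.} If $H$ is a primitive of $h$, then $H\circ S$ is a primitive of $S^*h$. Let $\Gamma$ be the distribution function of $g$. We use
$$H(y+\delta)=\sum_{j=0}^k\frac{\delta^j}{j!}H^{(j)}(y)+\frac{\delta^{k+1}}{k!}\int_0^1(1-t)^kH^{(k+1)}(y+t\delta)dt,\qquad\delta=\delta(y),$$
with $(H,k)=(\Gamma,d)$ and with $(H,k)=(\Gamma'',d-2)$. By \eqref{disp} and the chain rule, the last term has $\|\cdot\|_{(b+1)}$-norm at most $Cn^{-2k-2}$. For large $A$ it vanishes outside $I_1=[-\tau_0+2\tau_1,\tau_0-2\tau_1]$. Put $V=\sum_{j=0}^{d-2}\mu_js^jg^{(j+1)}$. By \eqref{mom}, the functions $P_0g$ and $P_1(g+vg'')$ have respective primitives
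$$\sum_{j=0}^d\mu_js^j\Gamma^{(j)}+zs^2V+r_0\qquad\text{and}\qquad\sum_{j=0}^d\mu_js^j\Gamma^{(j)}+vV+r_1 .$$
Here $r_\nu$ is supported in $I_1$, and $\|r_\nu\|_{(b+1)}\leq Cn^{-2d-2}$ because $v\leq n^{-4}$. By \eqref{ident},
\begin{equation}\label{diff}
P_1(g+vg'')-P_0g=u+\cE,\qquad u=v\,\big(V\cos(2\pi m\,\cdot)\big)',\qquad\cE=(r_1-r_0)' .
\end{equation}
The derivatives of $g$ also satisfy \eqref{SF}, and $s^j$ has degree at most $dn\leq p$ for large $A$. Hence $\cF u(k)=0$ for $|k|\leq p$. The remainder $\cE$ is supported in $I_1$, has integral zero, and satisfies $\|\cE\|_{(b)}\leq Cmn^{-2d-2}$.

\medskip
\noindent\emph{Step 3: removing the remainder.} We absorb $\cE$ in the densities while keeping them nonnegative. Take $\tau\in n^{-1}\dZ\cap[\tau_0-\tau_1,\tau_0]$ and $\omega(y)=m^{-\be-1}(\tau^2-y^2)_+^{b+1}$. Let $\cB$ be the Banach space of functions $h\in\cC^b(\dR)$ which vanish outside $(-\tau,\tau)$ and satisfy
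$$\|h\|_\cB=\max\Big\{m^{\be+1}\|h\|_{(b)},\ \sup_{(-\tau,\tau)}|h|/\omega\Big\}<\infty .$$
Each $S=S_{\nu,i}$ fixes $\pm\tau$ and has $1/2\leq S'\leq3/2$. So $\tau^2-S(y)^2\leq4(\tau^2-y^2)$ on $(-\tau,\tau)$, and $S^*\omega\leq2\cdot4^{b+1}\omega$. Also $\|S'\|_{(b)}\leq3/2$ by \eqref{disp}, so the chain rule bounds $\|S^*h\|_{(b)}/\|h\|_{(b)}$ in terms of $b$ alone. Thus a number $C_\be\geq1$, depending only on $\be$, bounds both $\|\omega\|_\cB$ and the norms of all the operators $S_{\nu,i}^*$ on $\cB$.

Take $\lambda=1/(8C_\be^2)$. Then $P_\nu-\mathrm{Id}$ has norm at most $1/(4C_\be)$ on $\cB$. So $P_\nu$ has an inverse of norm at most $2$, and $\|P_\nu^{-1}\omega-\omega\|_\cB\leq1/2$. On $I_1$ we have $\omega\geq cm^{-\be-1}$. Since $m\leq n^\be$, it follows that for large $A$
$$\|\cE\|_\cB\leq Cm^{\be+2}n^{-2d-2}\leq Cn^{-2}\leq1/4 .$$
Consequently $P_0^{-1}(\omega+\cE)$ and $P_1^{-1}\omega$ lie within distance $1$ of $\omega$ in $\cB$, and so are nonnegative. Define
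$$\vphi_0=\frac{g+P_0^{-1}(\omega+\cE)}{1+\int\omega},\qquad\vphi_1=\frac{g+vg''+P_1^{-1}\omega}{1+\int\omega}.$$
We have $g+vg''\geq0$ by Lemma \ref{ref}, and the $P_\nu$ preserve integrals. So these are probability densities supported in $\Theta$. By \eqref{interp}, the terms added to $g$ have supremum norm and H\"older seminorm at most $C(v+1/m)$. Hence $\vphi_0,\vphi_1\in H_M(\be,L)$ for large $A$.

By \eqref{diff}, $P_1\vphi_1-P_0\vphi_0=u/(1+\int\omega)$, so \eqref{match} gives $J\mathsf H^2\leq1$. Since $\|g''\|_\infty\geq2$, $v\geq\eta^2m^{-4}$ and $\be>4$, we have for large $A$
$$\|\vphi_1-\vphi_0\|_\infty\geq v-Cm^{-\be-1}\geq v/2 .$$
Now \eqref{lecam} yields $R(n,J)\geq v^2/128=\eta^4n^{-3}m^{-5}/4$. This completes the proof of Theorem \ref{main}.\hfill$\square$

\begin{rem}[Common shape]
If $\be\leq4$ or $J\leq e^n$, Theorem \ref{main} also holds when all curves are known to share one unknown shape. Sections \ref{s42} and \ref{s43} use a single shape under each hypothesis, so it suffices to prove the lower bound $c(n+m_*)^{-8}$. Take $m=2nN$ as above, $\vphi_0=g_m$, $\sigma=\eta m^{-2}$ with $\eta$ small, and the shape $f_S$ with $S^{-1}(\te)=\te+\sigma\sin(2\pi m\te)$. Against this, take the shape $f_{\id}$ and $\vphi_1=\int_0^1g_m(\cdot-\sigma\sin2\pi t)dt$. Expanding $\ee(-k\sigma\sin2\pi m\te)$ in a Fourier series and using \eqref{SF}, we find
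$$\cF(S^*\vphi_0)(k)=\cF g_m(k)\int_0^1\ee(-k\sigma\sin2\pi t)dt=\cF\vphi_1(k),\qquad|k|\leq p .$$
As $\vphi_1-\vphi_0=\sigma^2g_m''/4+O(\sigma^3)$, the claim follows from \eqref{match} and \eqref{lecam}.
\end{rem}

\section{Appendix}\label{sapp}

\begin{proof}[Proof of Lemma \ref{alias}]
The function $a(\te)=\ee(-\te)W(\te)$ is of class $\cC^2$. Inserting the Fourier series of $f$ gives
$$a(\te)=\sum_{l\in\dZ}f_{|1+ln|}\,\ee(ln\te).$$
So $a$ is $1/n$-periodic and $a(-\te)=\overline{a(\te)}$. For $n\geq3$ the integers $|1+ln|$ are distinct and at least $|l|n/2$. Hence $\|a''\|^2\leq16C_0$. By Cauchy--Schwarz, $\|a'\|_\infty\leq C/n$ and $\|a-f_1\|_\infty\leq C/n^2$, and the last bound is at most $|f_1|/2$ for large $n$. Put $\delta=(2\pi)^{-1}\operatorname{Im}\log(a/f_1)$, with the principal logarithm. Then $\delta$ is odd and $1/n$-periodic, and $2\pi\delta''=\operatorname{Im}\{a''/a-(a'/a)^2\}$ has $L^2$-norm at most $C$. The map $T=\id+\delta$ has the required properties when $n_0$ is large.
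\end{proof}

\begin{proof}[Proof of Lemma \ref{poly}]
Let $t=|w|^2/C_0\in(0,1]$. Then $Q_k(w)=(w/|w|)^{2k}\,\mathbf P(X_k\leq Dm)$ for $1\leq k\leq m$, where $X_k$ counts the failures before the $k$th success in Bernoulli trials of parameter $t$. In particular $|Q_k|\leq1$ on the disc $|w|^2\leq C_0$. If $t\geq t_0$, then
$$\bE(1+t_0/2)^{X_k}=\Big(\frac{t}{1-(1-t)(1+t_0/2)}\Big)^k\leq2^m,$$
so $\mathbf P(X_k>Dm)\leq e^{-m}$ by the choice of $D$. Since $\sqrt\rho\leq|f_1|\leq\sqrt{C_0}/(2\pi)^2$, Lemma \ref{alias} shows that $t_0\leq|W(\te)|^2/C_0\leq1$. Therefore $|Q_k(W(\te))-\ee(2kT(\te))|\leq e^{-m}$.

Extend every polynomial $Q$ in two real variables to $\dC^2$. Computing Gaussian moments gives $\bE Q(w+\zeta\xi)=\exp(\zeta^2\Delta/2)Q(w)$ for any scalar $\zeta\in\dC$, where $\zeta\xi$ is understood in $\dC^2$. Taking $\zeta=n^{-1/2}$ yields $\bE(\widetilde Q_k(Z)|\te)=Q_k(W(\te))$. As $\psi(y)+\psi(y+1/2)=2\sum_k\cF\psi(2k)\ee(2ky)$, the first inequality follows. Taking $\zeta=\ii n^{-1/2}$ yields, with $\xi'$ an independent copy of $\xi$,
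\begin{equation}\label{imag}
\widetilde Q_k(w)=\bE\,Q_k(w+\ii\xi'/\sqrt n),\qquad w\in\dR^2\subset\dC^2 .
\end{equation}

We turn to the second moment. Given $\te$, the variable $\ee(-\te)Z$ has the law of $a(\te)+\xi/\sqrt n$. Since $|w-f_1|^2\leq2|w-a(\te)|^2+2|a(\te)-f_1|^2$, its density is at most $2\exp(n|a(\te)-f_1|^2/2)\leq C$ times that of $Z'=f_1+\sqrt{2/n}\,\xi$. The Laplacian commutes with rotations, so $\widetilde Q_k(\ee(\te)w)=\ee(2k\te)\widetilde Q_k(w)$. By $\vphi\leq M$ and Parseval's identity,
\begin{equation}\label{pars}
\bE\,U_\psi(Z)^2\leq C\,\bE\int_0^1U_\psi(\ee(\te)Z')^2d\te\leq C\|\psi\|_1^2\sum_{|k|\leq m}\bE|\widetilde Q_k(Z')|^2 .
\end{equation}
By Bernstein's lemma \cite[Chapter 4]{DL}, a polynomial of degree $j$ bounded by $1$ on $[-1,1]$ is bounded at $\zeta\in\dC$ by $\max_\pm|\zeta\pm\sqrt{\zeta^2-1}|^j\leq(1+2|\zeta|)^j$. Now $Q_k$ has degree at most $2(D+1)m$, and is bounded by $1$ on the square of centre $(f_1,0)$ and half-side $\sqrt{C_0}/2$. Applying the lemma in each variable,
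$$|Q_k((f_1,0)+\zeta)|\leq(1+4|\zeta|/\sqrt{C_0})^{4(D+1)m},\qquad\zeta\in\dC^2 .$$
Let $X=(|\xi|^2+|\xi'|^2)^{1/2}$. By \eqref{imag} and the inequalities of Jensen and Bernoulli,
$$\bE|\widetilde Q_k(Z')|^2\leq\bE\exp\{Bm\log(1+X/\sqrt n)\},$$
where $B\geq1$ depends only on $\rho$ and $C_0$. If $X\leq4Bm/\sqrt n$, the exponent is at most $4B^2\Lambda(m)$. Otherwise it is at most $BmX/\sqrt n\leq X^2/4$. Since $\bE e^{X^2/4}=4$, the result follows from \eqref{pars}, with $C_*=4B^2$.
\end{proof}

The next proofs use a form of Bohr's inequality. Let $U$ be 1-periodic and absolutely continuous, with $\cF U(k)=0$ for $|k|<p$. Then $K_p*U=0$, so \eqref{kernel} gives
\begin{equation}\label{bohr}
\|U\|_1=\|U-K_p*U\|_1\leq C_1\|U'\|_1/p,\qquad C_1=\int|tK(t)|dt .
\end{equation}

\begin{proof}[Proof of Lemma \ref{bias}]
Write $S=T^{-1}=\id+\delta$. The periodic extension of $\vphi$ has seminorm at most $2L$, and its derivatives of order less than $b$ are bounded by $L$.

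If $N=1$, then $\|\psi_x\|_1\leq C$ by \eqref{kernel}. Otherwise $q\leq n/2$, and $U=\psi_x-K_q(\cdot-x)$ has no frequency in $(-n,n)$. Its derivative is $K_q'(y-x)\{K_N(2ny)-1\}$. Cutting $[0,1]$ into intervals $I_i$ of length $1/(2n)$, we get
$$\|U'\|_1\leq\frac{\|K_N-1\|_1}{2n}\sum_i\sup_{I_i}|K_q'(\cdot-x)|\leq C\big(\|K_q'\|_1+\|K_q''\|_1/n\big)\leq Cn .$$
So $\|\psi_x\|_1\leq C$ by \eqref{bohr}.

Suppose $\be\leq1$ and $N=1$. The integral in the statement equals $K_q*(S^*\vphi)(x)$. By \eqref{warp}, $\|S^*\vphi-\vphi\|_\infty\leq C(n^{-2\be}+n^{-1})\leq Cn^{-\gamma}$, and \eqref{kernel} gives the claim.

Suppose now $\be>1$ and $q\leq n/2$. For a trigonometric polynomial $h$ of degree less than $n/2$, we claim that
\begin{equation}\label{hom}
\int_0^1\psi_x(T(\te))h(\te)d\te=\int_0^1(K_q*h)(x+\delta(y))\,K_N(2ny)dy .
\end{equation}
For $h=1$, the left side is $\int\psi_xS'=1-\int\psi_x'\delta=1$ by \eqref{aver}. For $h=\ee(k\,\cdot)$ with $0<|k|<n/2$, substitute $\te=S(y)$ and integrate by parts. The left side becomes
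$$-\frac1{2\pi\ii k}\int_0^1K_q'(y-x)\ee(ky)\cdot\ee(k\delta(y))K_N(2ny)dy .$$
By \eqref{aver} this equals $\chi(k/q)\ee(kx)\int_0^1\ee(k\delta(y))K_N(2ny)dy$, which proves \eqref{hom}.

Apply \eqref{hom} to $h=K_q*\vphi$. Replacing $\vphi$ by $h$ on the left costs at most $C\|\psi_x\|_1\|\vphi-h\|_\infty\leq Cq^{-\be}$. The function $h_*=K_q*h$ has the regularity bounds of $\vphi$, up to a constant, and $\|h_*-\vphi\|_\infty\leq Cq^{-\be}$. By \eqref{kernel}, the right side of \eqref{hom} is the average, over $y_0\in\{0,1/(2n)\}$, of
$$\int_\dR h_*(x+\delta_0(t))K(t)dt,\qquad\delta_0(t)=\delta\Big(y_0+\frac t{2nN}\Big).$$
Expand $h_*$ around $x$. The linear term contributes nothing, since $\delta_0$ is odd. If $\be\leq4$, the remainder is at most $C\|\delta\|_\infty^{\min(\be,2)}\leq Cn^{-\be}\leq Cq^{-\be}$. If $\be>4$, we expand to the second order. By \eqref{warp},
$$|\delta_0(t)|+|\delta_0'(0)t|\leq Cn^{-2}|t|/N,\qquad|\delta_0(t)-\delta_0'(0)t|\leq Cn^{-2}(|t|/N)^{3/2}.$$
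Since $\int t^2K(t)dt=0$, this gives $|\int\delta_0^2K|\leq Cn^{-4}N^{-5/2}$. The remainder is at most $C\int|\delta_0^3K|\leq Cn^{-6}N^{-3}$, which finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{cosine}]
The map $T=S^{-1}$ is a $6\kappa_0$-warp, so $f_S$ is even, 1-periodic and of class $\cC^2$. It has mean zero by \eqref{aver}, as $\ee(T(t))$ is the product of $\ee(t)$ and a $1/n$-periodic function. By \eqref{warp}, $\|f_S-f_{\id}\|_\infty+\|f_S''-f_{\id}''\|\leq C\kappa_0$. The inequalities defining $r$ are strict, so $f_S\in F$ for small $\kappa_0$. Finally $T(t_i-\te)=t_i-T(\te)$, whence $f_S(t_i-\te)=f_{\id}(t_i-T(\te))$, and $T(\te)$ has density $S^*\vphi$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{hidden}]
The density $\cN_\te$ is an entire 1-periodic function of $\te$. For complex $\te$, each coordinate of its mean has imaginary part at most $\sqrt2\,r\sinh(2\pi|\operatorname{Im}\te|)$ in absolute value. Hence $\int|\cN_\te|\leq\exp\{nr^2\sinh^2(2\pi\operatorname{Im}\te)\}$. By Cauchy's formula, for real $\te$, $t>0$ and $j\geq0$,
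$$\int|\partial_\te^j\cN_\te|\leq j!\,t^{-j}\exp\{nr^2\sinh^2(2\pi t)\}.$$
By \eqref{bohr}, the $j$th periodic primitive of $u$ with mean zero has $L^1$-norm at most $(C_1/p)^j\|u\|_1$. Integrating by parts $j=\lfloor pt/(eC_1)\rfloor$ times and using $j!\leq j^j$, we get
$$\int|\cN[u]|\leq\|u\|_1\exp\Big\{1-\frac{pt}{eC_1}+nr^2\sinh^2(2\pi t)\Big\}.$$
Take $2\pi t=\kappa\log(1+p/n)$ with $0<\kappa\leq1/2$. By convexity of $\sinh$ on $\dR_+$,
$$n\sinh^2(2\pi t)\leq4n\kappa^2\sinh^2\big(\tfrac12\log(1+p/n)\big)=\frac{\kappa^2p^2}{n+p}\leq\kappa^2\Lambda(p).$$
The exponent is thus at most $1-\{\kappa/(2\pi eC_1)-r^2\kappa^2\}\Lambda(p)$, and it suffices to take $\kappa$ small.
\end{proof}

\begin{proof}[Proof of Lemma \ref{ref}]
Contract slightly a density given by (A3). This yields $\tau_1>0$, $L_1<L$, $M_1<M$ and a density $g_\circ\in H_{M_1}(\be,L_1)$ supported in $[-\tau_0+5\tau_1,\tau_0-5\tau_1]$. Let $\zeta$ be the density proportional to $\exp\{-1/(\tau_1^2-y^2)\}$ on $(-\tau_1,\tau_1)$. It is convex near $\pm\tau_1$, so $\zeta''\geq-C\zeta$. Put $c_0=\tau_1/3$ and $m_0=\lceil1/c_0\rceil$.

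Let $B_0$ be the uniform density on $[-1/(2m),1/(2m)]$. For $1\leq k\leq2p$, the convolution of $\ee(k\,\cdot)B_0$ with $\ee(-k\,\cdot)B_0$ equals
$$\frac{m^2}{2\pi k}\,\sin\big(2\pi k(m^{-1}-|y|)\big)\,\mathbf 1_{\{|y|\leq1/m\}} .$$
This is nonnegative because $k\leq m/2$. Let $B_k$ be its normalization to a probability density. For $0\leq k\leq2p$, the Fourier transform of $B_k$ vanishes at $\pm k+lm$ for all integers $l\neq0$. Define
$$g_m=g_\circ*\zeta*B_0*B_1*\dots*B_{2p}.$$
Then \eqref{SF} holds. The support is as stated, since $(2p+1/2)/m\leq\tau_1$. Convolution with a probability density preserves the bounds $L_1$ and $M_1$, the bounds on the derivatives of $\zeta$, and the inequality $\zeta''\geq-C\zeta$. Lastly, $g_m$ is a density supported in an interval of length less than $1/2$, so $\|g_m''\|_\infty\geq\|g_m'\|_\infty\geq\|g_m\|_\infty\geq2$.
\end{proof}

\end{document}
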